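\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Squared Factorial Limits the Synergy of Independent Fair Bits about a Binary Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents who pool their signals can predict an environment better than they could alone. The growth rate of such a group expands into contributions from individuals, pairs, triples and larger sets, but it has not been known how much synergy an environment can place at each order. Here we answer this question for all probabilistic logic gates whose inputs are $l$ independent fair bits. If the event has $q$ outcomes, the largest possible mean magnitude of the synergy of $n\ge2$ signals is $\min\{1,n^2(n+\log q)/l\}^n$, up to a factor $\ee^{O(n)}$. We construct a gate that reaches this level on every set of $n$ signals at once. For a binary event, the total magnitude at order $n$ can therefore be as large as $(n!)^2$, and no larger, up to the same factor and however many signals there are. It follows that, for bounded $q$, the mean growth rate of a group holding a random fraction $\rho$ of the signals has no phase transition of finite order at any $\rho<1$. For binary events, we also show that the best truncation of the synergy expansion has worst-case mean error $\exp[-\Theta(\rho^{-1/2})]$ as $\rho\to0$.
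\end{abstract}

\maketitle

\section{Introduction}

A group often knows things that none of its members do. Neurons encode stimuli in their joint activity, and firms combine specialists whose observations are of little use apart. Information theory describes these complementarities by expanding the knowledge of a group into terms for individuals, pairs, triples and so on~\cite{mcgill,schneidman,bettencourt}. The terms beyond the first are called synergistic when positive and redundant when negative.

Kemp, Kline and Bettencourt~\cite{kemp} gave this expansion an economic meaning. A group that invests optimally at fair odds grows at a rate equal to its information about the environment~\cite{kelly}, so each synergy term is a return to cooperation. They illustrated this with the uniform XOR (UXOR) gate, a random binary gate on independent fair bits, in which every missing signal roughly halves the information of a group. They also showed small environments with equal synergy across combinations of signals, and left the design of synergy profiles for later work. This raises the question of how far such designs can go. How much synergy of order $n$ can one gate offer to all of its groups together?

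Earlier results settle the first order. The informations of independent signals sum to at most the entropy of the event. Inequalities of this kind rule out prediction from sparse random subsets~\cite{galicza}, and they give entropic proofs of the level-one Fourier inequality~\cite{imr,hambardzumyan}. Higher orders are well understood when information is replaced by variance. The terms are then squared Fourier coefficients, which are nonnegative, sum to at most one, and obey the level-$n$ inequalities~\cite{odonnell}.

Information behaves differently, because its terms have both signs and can cancel. Goethe, Fita and Rubi~\cite{goethe} found numerically that truncations of the expansion deteriorate with order in Gaussian systems with long-range correlations. Menesse et al.~\cite{menesse} recently expressed the terms as Fourier series, which converge when no state has more than twice its uniform probability. Related formulas describe derivatives of information in Gaussian channels~\cite{nguyen}. These works do not bound the total at a given order. The elementary bound, $2^n\binom ln$ for $l$ signals, grows with the population, and we know of no earlier bound for general $n$ and arbitrary gates that does not.

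Here we prove such a bound for independent fair bits, and construct gates that match it to within a constant per signal in the group. The match holds for every order $n\ge2$, every number of signals and every number of outcomes. We then derive consequences for the growth of randomly assembled groups. All proofs are in the Appendix.

\section{Theory of Bounded Synergy}

We first describe the environments and the expansion of the growth rate. We then state a ceiling that every such environment obeys. Logarithms are natural throughout.

\subsection{Growth and synergy in a general gate}

The signals $\bS=(S_1,\dots,S_l)$ are independent and uniform on $\{-1,1\}$. A \textit{gate} is any conditional distribution $P(e|\bs)$ of an event $E$ with at most $q\ge2$ outcomes. It is \textit{binary} if $q=2$. Every realization of the UXOR environment is a binary gate.

A group that holds the signals indexed by $A$, and knows the gate, has optimal growth rate $\gamma(A)=I(E;\bS_A)$ at fair odds. For a set function $\Phi$ and disjoint sets $A$ and $T$, write
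\begin{equation}
\Delta_T\Phi(A)=\sum_{B\subseteq T}(-1)^{|T\setminus B|}\,\Phi(A\cup B),
\qquad \Delta_T\Phi=\Delta_T\Phi(\emptyset).
\end{equation}
The \textit{synergy} of $T$ is $\sigma_T=\Delta_T\gamma$, and its \textit{order} is $|T|$. M\"obius inversion gives
\begin{equation}\label{expansion}
\gamma(A)=\sum_{T\subseteq A}\sigma_T .
\end{equation}
For example, $\sigma_{\{i\}}=I(E;S_i)$ and $\sigma_{\{i,j\}}=I(S_i;S_j|E)$. The terms of order two and above sum to $-R_P$, where $R_P$ is the coefficient of redundancy of Ref.~\cite{kemp}.

\subsection{The synergy ceiling}

Two quantities govern our results,
\begin{equation}
\mathcal C_n=\big[Kn(n+\log q)\big]^n,
\qquad
\theta=\min\Big\{1,\frac{n^2(n+\log q)}{l}\Big\},
\end{equation}
where $K=3\times10^5$. We make no attempt to optimize numerical constants.

\begin{theorem}\label{upper}
For every gate on independent fair bits with at most $q$ outcomes, and every $n\ge1$,
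\begin{equation}\label{ceiling}
\sum_{|T|=n}|\sigma_T|\;\le\;(Kn)^n\sum_eP(e)\Big(n+\log\frac1{P(e)}\Big)^n\;\le\;\mathcal C_n .
\end{equation}
For $n\le l$, the mean of $|\sigma_T|$ over sets of size $n$ is at most $(K\theta)^n$.
\end{theorem}

The ceiling $\mathcal C_n$ does not depend on $l$. In particular, at most $\mathcal C_n/\varepsilon$ sets of size $n$ can have synergy above $\varepsilon$, in a population of any size.

The proof (Apps.~\ref{app:one}--\ref{app:sum}) separates two kinds of sets. If the signals in $T$ barely move the probability of an outcome, its contribution to $\sigma_T$ is a convergent series in which each signal appears at least twice. The main step is to sum these series over $T$ without losing a factor that depends on $l$. If the signals move the probability substantially, the series may diverge. Such a set contains influential subsets, and we condition on them to lower the order.

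\subsubsection{Growth of randomly assembled groups}

Let $A_\rho$ contain each signal independently with probability $\rho$. We consider the mean growth rate, and the mean error made by ignoring all synergies of order $n$ and above,
\begin{equation}
G(\rho)=\mathbb E\,\gamma(A_\rho),
\qquad
\mathcal E_n(\rho)=\mathbb E\,\Big|\gamma(A_\rho)-\sum_{T\subseteq A_\rho,\ |T|<n}\sigma_T\Big| .
\end{equation}
Fixing some inputs of a gate leaves another gate, so the ceiling also applies around any existing group. This has the following consequence (App.~\ref{app:random}).

\begin{corollary}\label{smooth}
For every gate as in Theorem~\ref{upper}, every $n\ge1$ and every $0\le\rho<1$,
\begin{equation}\label{derivs}
\frac{|G^{(n)}(\rho)|}{n!}\le\frac{\mathcal C_n}{(1-\rho)^n},
\qquad
\mathcal E_n(\rho)\le\mathcal C_n\Big(\frac{\rho}{1-\rho}\Big)^n .
\end{equation}
Every pointwise limit of such curves $G$, with $q$ bounded, is infinitely differentiable on $[0,1)$.
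\end{corollary}

Thus no design with bounded $q$ produces a critical fraction $\rho<1$ at which the mean growth rate, or any of its derivatives, jumps. The endpoint must be excluded, since the ordinary XOR gate has $G(\rho)=\rho^l\log2$.

\section{Reaching the Ceiling with Logic Circuits}

The approximate UXOR law $\gamma(A)\propto2^{|A|-l}$~\cite{kemp} corresponds to synergies of size about $2^{-l}$. At fixed order and large $l$, this is exponentially far below Theorem~\ref{upper}. We now describe a circuit that closes the gap.

\subsection{The consensus gate}

Suppose that, when a certain rare event occurs, all signals lean slightly in one direction, and that this direction is itself a fair coin. Given the event, the density of the signals relative to the uniform distribution is
\begin{equation}\label{F}
F(\bs)=\frac12\prod_{j=1}^l(1+\delta s_j)+\frac12\prod_{j=1}^l(1-\delta s_j).
\end{equation}
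One signal says nothing about the event, but agreement among signals is evidence for it. For a set of size $n\ge2$, an event of probability $\alpha$ with this density contributes exactly
\begin{equation}\label{exact}
(-1)^n\alpha\int_{-\infty}^{\infty}
\frac{\big[1-\sqrt{1-\delta^2}\,\cos\big(\tau\log\frac{1+\delta}{1-\delta}\big)\big]^n}{(1+4\tau^2)\cosh\pi\tau}\,d\tau
\end{equation}
to $\sigma_T$ (App.~\ref{app:exact}). The integrand is nonnegative. For $\delta\le1/(4n)$, the frequencies $\tau$ of order $n$ already contribute $(n\delta)^{2n}\ee^{-O(n)}$ to the integral.

The function $\alpha F$ may exceed one, so it does not yet define a gate. We remove its large values and then add a small correction that restores every marginal on $n$ signals exactly. With $q$ outcomes we use $q-1$ copies of $F$, each with its own pattern of signs. We call the result the \textit{consensus gate} (App.~\ref{app:gate}).

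\begin{theorem}\label{lower}
Let $c=10^{-8}$. For all integers $2\le n\le l$ and $q\ge2$, there is a gate on $l$ independent fair bits with $q$ outcomes such that
\begin{equation}
(-1)^n\sigma_T\ge(c\theta)^n\qquad\text{for every $T$ of size $n$.}
\end{equation}
When $q=2$, all of these $\sigma_T$ are equal.
\end{theorem}

\subsubsection{Synergy scaling in the consensus environment}

Theorems~\ref{upper} and~\ref{lower} identify two regimes. While $l\le n^2(n+\log q)$, every set of size $n$ can have $|\sigma_T|\ge c^n$. A single binary event supports this for $n^3$ signals, whereas the variance analogue allows it only for $l=O(n)$.

For $l\ge n^2(n+\log q)$, the sets share a fixed total. Since $\binom ln\ge(l/n)^n$, the consensus gate then satisfies
\begin{equation}\label{total}
(-1)^n\sum_{|T|=n}\sigma_T\ge\big[cn(n+\log q)\big]^n .
\end{equation}
Taking the supremum over all $l$ and all binary gates gives
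\begin{equation}
(cn^2)^n\le\sup\sum_{|T|=n}|\sigma_T|\le(2Kn^2)^n\qquad(n\ge2),
\end{equation}
so the supremum is $(n!)^2$ up to a factor $\ee^{O(n)}$. The example shows where the two factorials come from. With $l\delta^2$ of order one, the total $\binom ln(n\delta)^{2n}$ gives the first. Making the event exponentially rare in $n$ allows $l\delta^2$ to be of order $n$, which gives the second.

At odd orders the consensus gate is redundant, but positive totals of the same scale also occur. Given a binary gate, add a signal $S_0$ and flip the event whenever $S_0=-1$. Groups without $S_0$ learn nothing, while the group $A\cup\{0\}$ has information $\log2-H(E)+\gamma(A)$. The new synergies are therefore
\begin{equation}\label{shift}
\sigma'_T=0,\qquad\sigma'_{T\cup\{0\}}=\sigma_T\qquad(0\notin T\ne\emptyset).
\end{equation}
This moves the positive total at an even order to the next odd order.

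\subsubsection{Limits of low-order prediction}

Because $G^{(n)}(0)=n!\sum_{|T|=n}\sigma_T$, Eq.~\eqref{total} shows that the derivative bound in Corollary~\ref{smooth} is sharp at $\rho=0$, up to the value of $K$. The same example limits how well growth can be predicted by truncating Eq.~\eqref{expansion} (App.~\ref{app:random}).

\begin{corollary}\label{trunc}
Let $\mathcal E_n^*(\rho)$ be the supremum of $\mathcal E_n(\rho)$ over all binary gates on any number of independent fair bits. Then
\begin{equation}
\inf_{n\ge1}\mathcal E^*_n(\rho)=\exp\big[-\Theta(\rho^{-1/2})\big]\qquad\text{as }\rho\to0 .
\end{equation}
The upper bound is achieved with $n$ proportional to $\rho^{-1/2}$.
\end{corollary}

\section{Discussion}

We have determined how much synergy of each order a gate on independent fair bits can hold, up to a factor exponential in the order. This has three implications for collective growth.

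First, synergy of a given order is a finite resource. Uniform benefits across combinations of signals, of the kind displayed in Ref.~\cite{kemp}, can be designed at any order $n\ge2$. For fixed $n$ and $q$, however, they must decay as $l^{-n}$, and the consensus gate achieves this rate.

Second, a large total at one order does not imply fast growth. A binary event never supports a growth rate above $\log2$, so totals of size $(n!)^2$ are cancelled almost entirely by other orders. The maximum synergy principle therefore cannot be applied safely one order at a time. Even so, for random groups that hold a small fraction of the signals, low orders predict growth with an error that does not increase with the population.

Third, a sharp threshold in mean growth, at a fraction $\rho<1$, requires an ingredient that these gates lack. Dependent signals or an unbounded number of outcomes are natural candidates.

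Our constants are far apart, so the results concern scaling and say little about circuits with a handful of inputs. We have not treated biased signals or larger signal alphabets. We have also shown the derivative bound to be sharp only at $\rho=0$, and we do not know whether limiting growth curves are always analytic for $0<\rho<1$.

\section{Appendix}

Angle brackets and norms refer to the uniform distribution on signals. We write $\bs^D=\prod_{j\in D}s_j$ and $\hat f(D)=\langle f\bs^D\rangle$. The conditional mean of $f$ given $\bs_A$ is $f_A=\sum_{D\subseteq A}\hat f(D)\bs^D$. For $f\ge0$, set
\begin{equation*}
\Phi_f(A)=\langle\varphi(f_A)\rangle,\qquad\varphi(x)=x\log x,\quad\varphi(0)=0.
\end{equation*}
Since $\gamma(A)=H(E)+\sum_e\Phi_{P(e|\cdot)}(A)$, every nonempty $T$ has
\begin{equation}\label{split}
\sigma_T=\sum_e\Delta_T\Phi_{P(e|\cdot)} .
\end{equation}

We use two standard facts from Ref.~\cite[Ch.~9]{odonnell}. The first is the hypercontractive inequality,
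\begin{equation}\label{hyper}
\sum_Dx^{|D|}\hat f(D)^2\le\|f\|_{1+x}^2\qquad(0\le x\le1).
\end{equation}
The second is that every real polynomial $p$ of degree at most $n$ in the signals satisfies
\begin{equation}\label{l1l2}
\|p\|_2\le\ee^n\|p\|_1 .
\end{equation}

\subsection{Synergy of a single set}\label{app:one}

The series in the next proof is the Fourier expansion of interaction information, which also appears in Ref.~\cite[Prop.~2]{menesse}. We bound it by giving each signal a radius $R_j$, and write $R^D=\prod_{j\in D}R_j$.

\begin{lemma}\label{majorant}
Let $f\ge0$ have mean $\mu>0$, and let $T\neq\emptyset$. Suppose that $|\hat f(D)|\le\mu\,a(D)$ for all nonempty $D\subseteq T$. If $R_j\ge1$ for $j\in T$ and
$Y=\sum_{\emptyset\ne D\subseteq T}a(D)R^D\le1$, then
\begin{equation*}
|\Delta_T\Phi_f|\le\mu Y^2\prod_{j\in T}R_j^{-2}.
\end{equation*}
\end{lemma}

\noindent\textit{Proof.} For $A\subseteq T$, write $f_A=\mu(1+v)$. Then $|v|\le1$ and $\langle v\rangle=0$. The expansion $\varphi(1+v)=v+\sum_{m\ge2}(-v)^m/[m(m-1)]$ gives the absolutely convergent series
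\begin{equation*}
\Phi_f(A)=\varphi(\mu)+\mu\sum_{m\ge2}\frac{(-1)^m}{m(m-1)}
\sum_{\emptyset\ne D_1,\dots,D_m\subseteq A}\langle\bs^{D_1}\cdots\bs^{D_m}\rangle\prod_{i=1}^m\frac{\hat f(D_i)}{\mu}.
\end{equation*}
The operator $\Delta_T$ keeps exactly the tuples whose union is $T$. The average vanishes unless each index lies in an even number of the $D_i$. In every surviving tuple, each $j\in T$ therefore occurs at least twice, so $\prod_iR^{D_i}\ge\prod_{j\in T}R_j^2$. Hence
\begin{equation*}
|\Delta_T\Phi_f|\le\mu\prod_{j\in T}R_j^{-2}\sum_{m\ge2}\frac{Y^m}{m(m-1)},
\end{equation*}
and the last sum is at most $Y^2$.\done

\subsection{Choosing radii for all sets}\label{app:radii}

Fix $n\ge1$ and $\Lambda>0$, and put $\epsilon=1/(2n)$. Call a function $a\ge0$ on the subsets of a finite set $V$ \textit{regular} if
\begin{equation}\label{regular}
\sum_{j\in V\setminus D}a(D\cup\{j\})^2\le\Lambda\,a(D)^2\qquad\text{for all }D\subseteq V.
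\end{equation}
Let $Q_T(R)=\sum_{D\subseteq T}a(D)R^D$. Call $T$ \textit{light} for $a$ if $Q_T(\mathbf 1)+|T|\epsilon\le3$, and define
\begin{equation*}
U_a(T)=\inf\Big\{\prod_{j\in T}R_j^{-2}\;:\;R_j\ge1,\ \ Q_T(R)\le Q_T(\mathbf1)+|T|\epsilon\Big\}.
\end{equation*}
The following estimate plays the role of a generalized H\"older inequality~\cite{finner}. It handles all terms of the series in Lemma~\ref{majorant} together.

\begin{lemma}\label{radii}
Let $M=4000n^2\Lambda$. For every finite $V$, every regular $a$ and every $0\le r\le n$,
\begin{equation*}
\sum_{|T|=r,\ T\ \mathrm{light}}U_a(T)\le\frac{M^r}{r!}.
\end{equation*}
\end{lemma}

\noindent\textit{Proof.} We use induction on $r$, for all $V$ and $a$ at once. The case $r=0$ holds because $U_a(\emptyset)=1$. Let $r\ge1$. We may assume $a(\emptyset)\le3$, since otherwise no set is light. Iterating Eq.~\eqref{regular} then gives
\begin{equation}\label{iterate}
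b!\sum_{|N|=b}a(N)^2\le9\Lambda^b .
\end{equation}

For any $k\in N\subseteq V$ and $t>0$, define a function on subsets $B$ of $V\setminus N$ by
\begin{equation*}
a_{k,N,t}(B)=\sum_{D\subseteq N}(1+\epsilon/t)^{|D\cap\{k\}|}\,a(D\cup B).
\end{equation*}
It is regular, by Eq.~\eqref{regular} and the triangle inequality in $\ell^2$. Let $\tilde U_{k,N,t}(B)$ equal $U_{a_{k,N,t}}(B)$ if $B$ is light for $a_{k,N,t}$, and zero otherwise. We claim that for each light $T$ of size $r$ and each $k\in T$,
\begin{equation}\label{step}
U_a(T)\le\frac4{\epsilon^2}\sum_{N:\,k\in N\subseteq T}a(N)
\sum_{\substack{t\in2^{\mathbb Z}\\ t\le12n^{|N|-1}a(N)}}t\;\tilde U_{k,N,t}(T\setminus N).
\end{equation}

To see this, let $z=\sum_{N:\,k\in N\subseteq T}a(N)$. If $z=0$, then $Q_T$ does not depend on $R_k$, so $U_a(T)=0$. Otherwise choose $t\in2^{\mathbb Z}$ with $z\le t<2z$. Starting from $R=\mathbf1$, raising $R_k$ to $1+\epsilon/t$ increases $Q_T$ by $\epsilon z/t\le\epsilon$.

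Take any $N$ with $k\in N\subseteq T$. The polynomial of $a_{k,N,t}$ on $T\setminus N$ is $Q_T$ with $R_k=1+\epsilon/t$ and the other radii in $N$ equal to one. Its value at $\mathbf1$, plus $|T\setminus N|\epsilon$, is at most $Q_T(\mathbf1)+r\epsilon$. Thus $T\setminus N$ is light for $a_{k,N,t}$, and radii that are admissible for it extend to admissible radii for $T$. It follows that
\begin{equation}\label{extend}
U_a(T)\le(t/\epsilon)^2\,\tilde U_{k,N,t}(T\setminus N).
\end{equation}
The sets $N$ with $t>12n^{|N|-1}a(N)$ contribute at most $(t/12)(1+1/n)^{r-1}<t/4$ to $z$. Since $z>t/2$, the remaining sets satisfy $\sum_N4a(N)/t\ge1$. Multiplying Eq.~\eqref{extend} by $4a(N)/t$ and summing over these sets proves Eq.~\eqref{step}.

Now sum Eq.~\eqref{step} over all light $T$ and all $k\in T$. The function $a_{k,N,t}$ does not depend on $T$. For fixed $(k,N,t)$ with $|N|=b$, the induction hypothesis therefore bounds the sum over $T\setminus N$ by $M^{r-b}/(r-b)!$. The allowed values of $t$ sum to at most $24n^{b-1}a(N)$, and each $N$ has $b$ choices of $k$. Using Eq.~\eqref{iterate},
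\begin{align*}
r\sum_{T}U_a(T)
&\le16n^2\sum_{b=1}^r24\,n^{b-1}\frac{9\Lambda^b}{(b-1)!}\,\frac{M^{r-b}}{(r-b)!}\\
&=\frac{3456\,n^2\Lambda\,(M+n\Lambda)^{r-1}}{(r-1)!}\le\frac{M^r}{(r-1)!}.
\end{align*}
The last step uses $(1+n\Lambda/M)^{r-1}\le\ee^{1/4000}$.\done

\subsection{Proof of the synergy ceiling}\label{app:sum}

Let $w_n(\mu)=\mu[n+\log(1/\mu)]^n$, with $w_n(0)=0$. Writing $y=n+\log(1/\mu)$, we have $w_n''=-ny^{n-2}(y-n+1)/\mu<0$, so $w_n$ is concave on $[0,1]$. We prove by induction on $n\ge1$ that every $[0,1]$-valued $f$ with mean $\mu$, on any number of signals, satisfies
\begin{equation}\label{claim}
\sum_{|T|=n}|\Delta_T\Phi_f|\le(Kn)^nw_n(\mu).
\end{equation}
Assume $\mu>0$ and set $X=Kny$, so that the right side is $\mu X^n$. Separating out influential subsets, as we do below, is similar in spirit to the use of generalized influences in Ref.~\cite{keevash}.

\subsubsection{Sets containing a given subset}

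For every $D$ of size $1\le d\le n$,
\begin{equation}\label{link}
\sum_{T\supseteq D,\ |T|=n}|\Delta_T\Phi_f|\le2^d\mu X^{n-d}.
\end{equation}
If $d=n$, then $\Delta_D\Phi_f$ is a signed sum of $2^{n-1}$ increments $\Phi_f(A\cup\{j\})-\Phi_f(A)$. Each increment equals $\langle f_{A\cup\{j\}}\log(f_{A\cup\{j\}}/f_A)\rangle$. It lies in $[0,\mu\log2]$, by convexity and because $f_{A\cup\{j\}}\le2f_A$. This is the only case when $n=1$, so the base of the induction needs no hypothesis.

If $d<n$, write $\Delta_T\Phi_f=\sum_{A\subseteq D}(-1)^{d-|A|}\Delta_{T\setminus D}\Phi_f(A)$. The term $\Delta_{T\setminus D}\Phi_f(A)$ is the average of $\Delta_{T\setminus D}\Phi_g$ over the functions $g$ obtained from $f$ by fixing $\bs_A$. The means of these functions average to $\mu$. By induction and concavity, each of the $2^d$ sets $A$ contributes at most $[K(n-d)]^{n-d}w_{n-d}(\mu)\le\mu X^{n-d}$. This proves Eq.~\eqref{link}.

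\subsubsection{A regular majorant}

Since $0\le f\le1$, we have $\|f\|_{1+x}^2\le\mu^{2/(1+x)}\le\mu^{2-2x}\le\mu^2\ee^{2xy}$. Taking $x=d/(2y)$ in Eq.~\eqref{hyper} gives the usual level-$d$ bound $\sum_{|D|=d}\hat f(D)^2\le\mu^2(2\ee y/d)^d$. Hence
\begin{equation*}
d!\sum_{|D|=d}\hat f(D)^2\le\mu^2(6y)^d\qquad(0\le d\le n).
\end{equation*}
Put $\Lambda=12y$. Set $a(D)=0$ for $|D|>n$, and define $a\ge0$ on smaller sets by the downward recursion
\begin{equation*}
a(D)^2=\frac{\hat f(D)^2}{\mu^2}+\frac1\Lambda\sum_{j\notin D}a(D\cup\{j\})^2 .
\end{equation*}
Then $a$ is regular, and $|\hat f(D)|\le\mu\,a(D)$ for $|D|\le n$. The numbers $u_d=d!\sum_{|D|=d}a(D)^2$ obey $u_d\le(6y)^d+u_{d+1}/\Lambda$ with $u_{n+1}=0$. Therefore
\begin{equation}\label{ud}
u_d\le2(6y)^d,
\end{equation}
and in particular $a(\emptyset)\le\sqrt2$.

\subsubsection{Summing over all sets}

For $|T|=n$, let $\beta(T)=\sum_{\emptyset\ne D\subseteq T}a(D)$.

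Suppose $\beta(T)\le1/2$. Then $T$ is light, and all radii allowed in the definition of $U_a(T)$ have $Y\le\beta(T)+n\epsilon\le1$. Lemma~\ref{majorant} gives $|\Delta_T\Phi_f|\le\mu U_a(T)$. By Lemma~\ref{radii}, these sets contribute at most
\begin{equation*}
\mu\,\frac{(48000\,n^2y)^n}{n!}\le\mu(48000\,\ee\,ny)^n\le\tfrac12\mu X^n .
\end{equation*}

Suppose instead that $\beta(T)>1/2$. Since $\sum_{\emptyset\ne D\subseteq T}n^{-|D|}<2$, the Cauchy--Schwarz inequality gives
\begin{equation*}
1\le4\beta(T)^2\le8\sum_{\emptyset\ne D\subseteq T}n^{|D|}a(D)^2 .
\end{equation*}
Multiply by $|\Delta_T\Phi_f|$, sum over $T$, and apply Eqs.~\eqref{link} and~\eqref{ud}. These sets contribute at most
\begin{equation*}
8\sum_{d=1}^nn^d\,\frac{2(6y)^d}{d!}\,2^d\mu X^{n-d}\le16\big(\ee^{12/K}-1\big)\mu X^n\le\tfrac12\mu X^n .
\end{equation*}
This completes the proof of Eq.~\eqref{claim}.

Summing Eq.~\eqref{claim} over outcomes, as in Eq.~\eqref{split}, gives the first inequality in Eq.~\eqref{ceiling}. Concavity gives $\sum_ew_n(P(e))\le q\,w_n(1/q)=(n+\log q)^n$, which is the second. Finally, $\binom ln\ge(l/n)^n$, and the case $d=n$ of Eq.~\eqref{link} gives $|\sigma_T|\le2^n$. Together these bound the mean of $|\sigma_T|$ by $(K\theta)^n$, proving Theorem~\ref{upper}.\done

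\subsection{Synergy of the consensus density}\label{app:exact}

We use the integral representation of the Jensen--Shannon divergence from Fuglede and Tops\o e~\cite{fuglede}. With $\kappa(\tau)=1/[(1+4\tau^2)\cosh\pi\tau]$ and $u,v>0$, it reads
\begin{equation}\label{JS}
\frac{\varphi(u)+\varphi(v)}2-\varphi\Big(\frac{u+v}2\Big)
=\int_{-\infty}^\infty\kappa(\tau)\Big[\frac{u+v}2-\sqrt{uv}\,\cos\Big(\tau\log\frac uv\Big)\Big]d\tau .
\end{equation}
To verify it, note that both sides are homogeneous of degree one, and put $u=\ee^h$, $v=\ee^{-h}$. Both sides are then even in $h$, vanish at zero, and solve $g''-g=1/\cosh h$. For the right side this uses $\int\cos(2\tau h)/\cosh(\pi\tau)\,d\tau=1/\cosh h$.

Apply Eq.~\eqref{JS} to $u=\prod_{j\in A}(1+\delta s_j)$ and $v=\prod_{j\in A}(1-\delta s_j)$, so that $(u+v)/2=F_A$. The averages $\langle\varphi(u)\rangle$ and $\langle\varphi(v)\rangle$ are proportional to $|A|$. By independence,
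\begin{equation*}
\big\langle\sqrt{uv}\,(u/v)^{i\tau}\big\rangle=\chi(\tau)^{|A|},
\qquad
\chi(\tau)=\sqrt{1-\delta^2}\,\cos\Big(\tau\log\frac{1+\delta}{1-\delta}\Big).
\end{equation*}
Thus $\Phi_F(A)$ is $\int\kappa\chi^{|A|}d\tau$ plus an affine function of $|A|$. For $|T|=n\ge2$, the operator $\Delta_T$ removes the affine part and leaves
\begin{equation*}
(-1)^n\Delta_T\Phi_F=\int\kappa(\tau)\,[1-\chi(\tau)]^n\,d\tau .
\end{equation*}
Since $\Phi_{\alpha F}=\alpha\Phi_F+\varphi(\alpha)$, this proves Eq.~\eqref{exact}.

Now let $0<\delta\le1/(4n)$, and keep only $n/2\le\tau\le n$. The argument $\vartheta$ of the cosine then lies in $[n\delta,3n\delta]\subset[0,1]$, so $1-\chi\ge1-\cos\vartheta\ge(n\delta)^2/3$. The integral of $\kappa$ over this range is at least $\ee^{-\pi n}/(10n)\ge(5\ee^\pi)^{-n}$. As $15\ee^\pi<400$,
\begin{equation}\label{Flower}
(-1)^n\Delta_T\Phi_F\ge400^{-n}(n\delta)^{2n}.
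\end{equation}

\subsection{Construction of the consensus gate}\label{app:gate}

Set
\begin{equation*}
\delta=\frac{\sqrt\theta}{4n},\qquad L=l\delta^2\le\frac{n+\log q}{16},\qquad\alpha=\ee^{-8n},\qquad m=q-1 .
\end{equation*}
The inequality of arithmetic and geometric means gives $F\ge(1-\delta^2)^{l/2}\ge\ee^{-L}$. Convexity gives $\langle F^4\rangle\le(1+6\delta^2+\delta^4)^l$, so $\|F\|_4\le\ee^{2L}$.

For $e=1,\dots,m$, let $F_e$ be $F$ with its inputs multiplied by a sign vector $\xi_e\in\{-1,1\}^l$, and let $\bar F=m^{-1}\sum_eF_e$. If the $\xi_e$ are independent and uniform, then for each $\bs$ the values $F_e(\bs)$ are independent with mean one and variance at most $\ee^{4L}$. We can therefore fix signs with $\|\bar F-1\|_2^2\le\ee^{4L}/m$.

On the set $\Omega=\{\alpha\bar F>1/2\}$ we have $\bar F-1\ge1/(4\alpha)$. Hence $\Omega$ has probability at most $16\alpha^2\ee^{4L}/m$. The part of $F_e$ that we remove is $g_e=(F_e-\ee^{-L})\mathbf1_\Omega$, and H\"older's inequality gives
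\begin{equation*}
\|g_e\|_2\le\|F\|_4\,\langle\mathbf1_\Omega\rangle^{1/4}\le2\ee^{3L-4n}m^{-1/4}.
\end{equation*}
By Eq.~\eqref{l1l2}, the functional $p\mapsto\langle g_ep\rangle$ has norm at most $\ee^n\|g_e\|_2$ on the polynomials of degree at most $n$, viewed as a subspace of $L^1$. The Hahn--Banach theorem provides a function $h_e$ with $\hat h_e(D)=\hat g_e(D)$ for $|D|\le n$ and
\begin{equation*}
\|h_e\|_\infty\le2\ee^{3L-3n}m^{-1/4}\le\ee^{-L}.
\end{equation*}
The last step uses $\ee^{4L}\le\ee^{n/4}(2m)^{1/4}$. Define
\begin{equation}
P(e|\bs)=\frac\alpha m\,(F_e-g_e+h_e)\quad(1\le e\le m),
\qquad
P(0|\bs)=1-\sum_{e=1}^mP(e|\bs).
\end{equation}
Since $F_e-g_e\ge\ee^{-L}$, the first $m$ functions are nonnegative. Their sum is at most $1/2+\alpha$ outside $\Omega$ and at most $2\alpha$ on $\Omega$. They therefore define a gate.

For $|A|\le n$ and $e\ge1$, the conditional mean of $P(e|\cdot)$ given $\bs_A$ is exactly $(\alpha/m)(F_e)_A$. Sign changes do not affect $\Phi_F$. For $|T|=n$, the outcomes $e\ge1$ thus contribute $\alpha\Delta_T\Phi_F$ in total to Eq.~\eqref{split}.

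The function $P(0|\cdot)$ has mean $1-\alpha\ge1/2$. Its Fourier coefficients have magnitude at most $\alpha\delta^{|D|}$ for $1\le|D|\le n$. Apply Lemma~\ref{majorant} with $a(D)=2\alpha\delta^{|D|}$ and $R_j=1/(n\delta)$, so that $Y=2\alpha[(1+1/n)^n-1]\le4\alpha$. This outcome then contributes at most $16\alpha^2(n\delta)^{2n}$ in magnitude. For $n\ge2$ we have $16\alpha\le400^{-n}/2$, and Eq.~\eqref{Flower} gives
\begin{equation*}
(-1)^n\sigma_T\ge\frac\alpha2\,400^{-n}(n\delta)^{2n}=\frac12\Big(\frac{\ee^{-8}\theta}{6400}\Big)^n\ge(c\theta)^n .
\end{equation*}
When $q=2$, the joint law of $(E,\bS_T)$ is the same for all $T$ of size $n$, up to sign changes, so the $\sigma_T$ are equal. This proves Theorem~\ref{lower}.\done

\subsection{Information in random groups}\label{app:random}

\subsubsection{Derivatives and truncation errors}

By the chain rule, $\gamma(A\cup B)-\gamma(A)=I(E;\bS_B|\bS_A)$. Apply Theorem~\ref{upper} to each gate obtained by fixing $\bs_A$, and average. For every $A$ this gives
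\begin{equation*}
\sum_{|T|=n,\ T\cap A=\emptyset}|\Delta_T\gamma(A)|\le\mathcal C_n .
\end{equation*}
The set $A_\rho$ misses $T$ with probability $(1-\rho)^n$, independently of $A_\rho\setminus T$. Averaging over $A=A_\rho$ therefore yields
\begin{equation}\label{W}
W(\rho)\equiv\sum_{|T|=n}\mathbb E\,|\Delta_T\gamma(A_\rho\setminus T)|\le\frac{\mathcal C_n}{(1-\rho)^n}.
\end{equation}

For fixed $A$, let $G_A(t)=\sum_{T\subseteq A}\sigma_Tt^{|T|}$. Equation~\eqref{expansion} gives $\Delta_T\gamma(B)=\sum_{D\subseteq B}\sigma_{T\cup D}$ for $B$ disjoint from $T$. Hence, for $0\le t\le1$,
\begin{equation*}
\frac{G_A^{(n)}(t)}{n!}=\sum_{T\subseteq A,\ |T|=n}\mathbb E\,\Delta_T\gamma(B),
\end{equation*}
where $B$ keeps each element of $A\setminus T$ independently with probability $t$. When $A$ contains all signals, $G_A=G$, and Eq.~\eqref{W} gives the first bound in Eq.~\eqref{derivs}. When $A=A_\rho$, we obtain $\mathbb E|G_A^{(n)}(t)|/n!\le\rho^nW(t\rho)$. Taylor's formula for $G_A(1)=\gamma(A)$ then gives
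\begin{equation*}
\mathcal E_n(\rho)\le\int_0^1n(1-t)^{n-1}\rho^nW(t\rho)\,dt\le\mathcal C_n\Big(\frac\rho{1-\rho}\Big)^n .
\end{equation*}
For bounded $q$, each derivative of $G$ is uniformly bounded on compact subsets of $[0,1)$. The Arzel\`a--Ascoli theorem shows that pointwise limits are infinitely differentiable there. This proves Corollary~\ref{smooth}.\done

\subsubsection{Optimal truncation}

For $q=2$ and $\rho\le1/2$, Eq.~\eqref{derivs} gives $\mathcal E_n^*(\rho)\le(4K\rho n^2)^n$. For small $\rho$, the choice $n=\lfloor(4\ee K\rho)^{-1/2}\rfloor$ makes this at most $\ee^{-n}$. This is the upper bound in Corollary~\ref{trunc}.

For the lower bound, let $n\ge2$. The truncations that define $\mathcal E_n$ and $\mathcal E_{n+1}$ differ by a quantity with mean $\rho^n\sum_{|T|=n}\sigma_T$. Equation~\eqref{total} and the bound $x\log x\ge-1/\ee$ give
\begin{equation*}
\mathcal E_n^*(\rho)+\mathcal E_{n+1}^*(\rho)\ge(c\rho n^2)^n\ge\exp\big[-(c\rho)^{-1/2}\big].
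\end{equation*}
The construction in Eq.~\eqref{shift} turns a gate with error $\mathcal E_n$ into one with error $\mathcal E'_{n+1}=\rho\,\mathcal E_n$. Thus $\mathcal E^*_{n+1}\ge\rho\,\mathcal E^*_n$, and so
\begin{equation*}
\mathcal E^*_{n+1}(\rho)\ge\frac\rho2\exp\big[-(c\rho)^{-1/2}\big]\qquad(n\ge2).
\end{equation*}
Finally, the XOR of two signals shows that $\mathcal E_1^*(\rho)$ and $\mathcal E_2^*(\rho)$ are at least $\rho^2\log2$. This proves Corollary~\ref{trunc}.\done

\end{document}
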